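# FINDING COMBS IN THE TSP

Claude

*Autonomous unpublished manuscript*

**(Exact separation in time $n^{t/2+O(1)}$ for each fixed number $t$ of teeth)**

## ABSTRACT

Applegate, Bixby, Chvátal, and Cook showed how to find a violated subtour inequality or three-toothed comb inequality once a suitable PQ-tree and a suitable set of cities are at hand. Carr dispensed with such hints: on $n$ cities, he separates the comb inequalities with any fixed number $t$ of teeth by $O(n^{2t})$ maximum-flow computations.

We divide the leading term of this exponent by four. For each fixed $t$, our deterministic algorithm takes a point that satisfies the subtour inequalities and finds a most violated comb inequality with $t$ teeth, or shows that none is violated, in time $n^{t/2}$ times a polynomial whose degree does not depend on $t$. That degree is large, so we also give a simple algorithm that uses $O(n^{t+2})$ maximum flows.

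Finally, we reduce the weighted $k$-clique problem on $N$ vertices to comb separation with $2k+3$ teeth on $O(N)$ cities. A coefficient smaller than our $1/2$ would therefore beat exhaustive search for weighted cliques by a factor of $N^{\Omega(k)}$.

## 1 INTRODUCTION

The cutting-plane method of Dantzig, Fulkerson, and Johnson [6] for the traveling salesman problem keeps returning to one question. There is a set $V$ of $n$ cities, every two of which form an *edge*, and there is a vector $x$, indexed by the edges, such that

$$0\le x_e\le 1 \text{ for all edges } e,\qquad x(\{v\},V-\{v\})=2 \text{ for all cities } v. \tag{1.1}$$

Which inequality holds for all tours and fails for $x$?

Here $x(S,T)$ is the total weight of the edges between disjoint sets $S$ and $T$. We write $x(F)$ for the weight of a set $F$ of edges and $m$ for the number of edges of positive weight. As in [1], the *deficiency* of a set $S$ of cities is

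$$\delta(S)=x(S,V-S)-2.$$

The first answers to try are the *subtour inequalities*, $\delta(S)\ge0$ for all nonempty proper subsets $S$ of $V$. One minimum-cut computation tests them all. Next come the combs of Chvátal [5] and of Grötschel and Padberg [13]. A *comb* consists of a *handle* $H$ and pairwise disjoint *teeth* $T_1,\dots,T_t$, where $t\ge3$ is odd and all the *halves*

$$A_i=T_i\cap H,\qquad B_i=T_i-H$$

are nonempty. Its inequality is

$$\delta(H)+\sum_{i=1}^t\delta(T_i)\ge t-1. \tag{1.2}$$

We call the left-hand side the *value* of the comb.

Padberg and Rao [19] showed how to separate the combs whose teeth have two cities each. Applegate, Bixby, Chvátal, and Cook [1] went after larger teeth by storing sets of deficiency zero in a PQ-tree. Their Theorem 6.1 takes such a tree, together with a set of deficiency less than two that cannot be added to it, and produces in polynomial time a violated subtour inequality or a violated comb inequality with three teeth. The set has to be supplied from elsewhere.

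Later, Fleischer and Tardos [11] found maximally violated combs when the graph of $x$ is planar. Larger classes of inequalities were separated under various restrictions by Letchford [17], by Caprara, Fischetti, and Letchford [2], and by Fleischer, Letchford, and Lodi [10]. Recently, Finet and Drouin-Touchette [9] proved that comb separation is NP-hard when $t$ is unrestricted.

What remains is to learn how the cost of exact separation grows with $t$. The best published bound that we know of, and the one reported in [9], is that of Carr [3]. He guesses one city in each of the $2t$ halves and completes the comb by minimum cuts, which takes $O(n^{2t})$ maximum flows for fixed $t$. (The two cities guessed in a tooth may be assumed to form an edge of positive weight, so $O(m^t)$ flows also suffice. This is never better than $n^t$.) Our main result is the following.

**THEOREM 1.1** *There is a deterministic algorithm that, given a rational $x$ satisfying (1.1) and an odd $t\ge3$, returns a violated subtour inequality if there is one. Otherwise it returns a most violated comb inequality with $t$ teeth, or reports correctly that none is violated. Its running time is*

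$$2^{t^{O(1)}}\;n^{t/2}\;\ell^{O(1)},$$

*where $\ell$ is the length of the input and the hidden constants are absolute.* □

The exponent of $\ell$ is large, and we make no practical claims for this algorithm. For small $t$, a by-product of the proof does better. It lowers the bound $O(n^{2t})$ for every $t\ge3$.

**THEOREM 1.2** *For each fixed $t$, the task of Theorem 1.1 can be carried out by $O(mn^t)$ maximum-flow computations after polynomial-time preprocessing that does not depend on $t$.* □

The coefficient $1/2$ in Theorem 1.1 is matched by a reduction. In the *weighted $k$-clique problem*, the edges of a complete graph on $N$ vertices carry nonnegative integer weights, and we ask whether some $k$ vertices span weight at least a given $W$.

**THEOREM 1.3** *An instance of the weighted $k$-clique problem can be transformed in polynomial time into a vector $x$ on $O(N)$ cities that satisfies (1.1) and all subtour inequalities. If the answer is yes, then $x$ violates a comb inequality with $2k+3$ teeth. If the answer is no, then $x$ violates no comb inequality with at most $2k+3$ teeth.* □

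Thus an exponent $\beta t+O(1)$ for combs yields an exponent $2\beta k+O(1)$ for weighted cliques, and our $\beta=1/2$ corresponds to trying all sets of $k$ vertices. By [4], it also follows that no bound $g(t)\ell^{o(t)}$ is possible unless the Exponential Time Hypothesis fails.

Our plan is to guess only half of the teeth. Section 2 finds a spanning tree that crosses the handle just $t$ times, once in each tooth. Section 3 shows that these $t$ edges need not be known exactly: if each is confined to a suitable path of the tree, a single minimum cut places them all. Sections 4 and 5 obtain the paths from at most $t/2+3$ of the $t$ edges and a constant number of other edges. Section 6 proves Theorem 1.3.

The use of spanning trees to find small cuts is borrowed from Karger [16] and Thorup [20], and the idea of repairing a tree that nearly suits a cut is borrowed from Gupta, Lee, and Li [14]. Other debts are noted where they arise.

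## 2 COMBS AND SPANNING TREES

From here to the end of Section 5, $x$ satisfies (1.1) and all subtour inequalities. We shall use three standard facts:

$$x(X,Y)=1+\tfrac12\bigl(\delta(X)+\delta(Y)-\delta(X\cup Y)\bigr)\quad\text{for disjoint }X,Y, \tag{2.1}$$

$$\delta(X\cap Y)+\delta(X\cup Y)\le\delta(X)+\delta(Y), \tag{2.2}$$

$$\delta(X-Y)+\delta(Y-X)\le\delta(X)+\delta(Y). \tag{2.3}$$

Given a comb, write $w_i=\frac12(\delta(A_i)+\delta(B_i)+\delta(T_i))$. Let $F$ consist of the edges between $H$ and $V-H$ that lie inside no tooth. By (2.1),

$$x(A_i,B_i)=1+w_i-\delta(T_i), \tag{2.4}$$

and so the comb is violated if and only if

$$x(F)+\sum_{i=1}^t w_i<1. \tag{2.5}$$

This form of the condition comes from Letchford [17]. By (1.2) and (2.5), a violated comb has

$$x(H,V-H)<t+1\qquad\text{and}\qquad x(T_i,V-T_i)<4\text{ for all }i. \tag{2.6}$$

Let $R$ be a spanning tree of the complete graph on $V$. We say that $R$ *fits* the comb if

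- every half induces a subtree of $R$, and
- the edges of $R$ between $H$ and $V-H$ are $e_1,\dots,e_t$, with $e_i$ joining $A_i$ to $B_i$.

Whether or not $R$ fits, an *exit* of a half of $T_i$ is an edge of $R$ that joins this half to $V-T_i$.

We would like every half to have at most one exit. We can nearly arrange this for the halves that have room to grow, and the others will turn out to be easy to handle. Fix a city $r$ once and for all. Let $A$ be either half of a tooth $T$ and let $B$ be the other half. We call $A$ *open* if $r\in T$ or if there is a set $A'$ such that

$$r\notin A',\qquad A'\cap A\ne\emptyset,\qquad B\not\subseteq A',\qquad A'\not\subseteq T,\qquad \delta(A')\le\delta(A)+1/t. \tag{2.7}$$

Otherwise $A$ is *closed*. An open half with two or more exits is *exceptional*.

**THEOREM 2.1** *There is a polynomial-time algorithm that, given $x$, lists spanning trees so that every violated comb is fitted by a tree on the list in which the exceptional halves have at most 40 exits altogether.* □

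For a set $S$ of cities, let $c(S)$ be the number of components of the subgraph of $R$ induced by $S$. The following lemma rests on the 1-trees of Held and Karp [15]. Estimates of this kind are used by Oveis Gharan, Saberi, and Singh [18].

**LEMMA 2.1** *One can compute in polynomial time a probability distribution on at most $m$ spanning trees $R$ such that $\Pr(e\in R)\le x_e$ for all edges $e$ and, for all nonempty proper subsets $S$ of $V$,*

$$\mathbf E\,[c(S)-1]\le\begin{cases}\delta(S)/2&\text{if } r\notin S,\\ \delta(S)/2+1&\text{if } r\in S.\end{cases}$$

PROOF. By (1.1), the edges inside $S$ have weight $|S|-1-\delta(S)/2$. Edmonds [8] showed that the spanning tree polytope consists of the nonnegative vectors that put weight at most $|S|-1$ inside each nonempty $S$, with equality for the whole vertex-set. Hence the restriction of $x$ to $V-\{r\}$ is the expectation of a random spanning tree of $V-\{r\}$. Attach $r$ to city $v$ with probability $x_{rv}/2$.

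The expectation $y$ of the resulting tree arises from $x$ by halving the weights at $r$, which removes weight one in all. The algorithmic version of Carathéodory's theorem [12] writes $y$, in polynomial time, as a convex combination of at most $m$ spanning trees. Finally, $c(S)$ is $|S|$ minus the number of tree edges inside $S$. □

The *excess* of a half is its number of exits minus one, or zero if it has no exits.

**LEMMA 2.2** *Let $A$ be an open half of a tooth $T$ with $r\notin T$. Under the distribution of Lemma 2.1, the expected excess of $A$ is at most $\frac12(3\delta(A)+\delta(T)+1/t)$.*

PROOF. Take $A'$ as in (2.7), and write $B=T-A$, $C=V-T$, and $Y=A'\cap C$. Then $Y$ is nonempty and avoids $r$. We have $A\cup Y=(A\cup A')-B$. Since $A\cap A'$ and $B-A'$ are nonempty, (2.2) and (2.3) give

$$\delta(A\cup Y)\le\delta(A)+\delta(A')+\delta(B).$$

Apply (2.1) to $A,C$ and to $A,Y$, and subtract:

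$$x(A,C-Y)=\tfrac12\bigl(\delta(T)-\delta(B)-\delta(Y)+\delta(A\cup Y)\bigr)\le\tfrac12\bigl(\delta(T)-\delta(Y)+\delta(A)+\delta(A')\bigr).$$

Being acyclic, $R$ has at most $c(A)+c(Y)-1$ edges between $A$ and $Y$. So the excess of $A$ is at most $(c(A)-1)+(c(Y)-1)$ plus the number of edges of $R$ between $A$ and $C-Y$. By Lemma 2.1, the expectation of this sum is at most $\frac12(2\delta(A)+\delta(A')+\delta(T))$. □

PROOF OF THEOREM 2.1. List all spanning trees that arise from a tree of Lemma 2.1 by replacing at most ten edges.

Given a violated comb and a tree $R$, set

$$d_1=|R\cap F|+\sum_i\bigl(c(A_i)+c(B_i)+c(T_i)-3\bigr),$$

and let $d_2$ be the total excess of the open halves. At most one tooth and one half contain $r$, so Lemma 2.1 and (2.5) give $\mathbf E\,d_1<3$. By Lemma 2.2, the teeth that avoid $r$ contribute at most $3\sum w_i+1<4$ to $\mathbf E\,d_2$. By (2.6), a tooth that contains $r$ contributes less than 4. Hence some $R$ in the distribution has $d_1+d_2\le10$. We rebuild this tree in three steps.

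First, keep the edges of $R$ inside the halves, and add new edges to make each half a tree. Join $A_i$ to $B_i$ by one edge, taken from $R$ if possible. When this is not possible, $c(T_i)\ge2$.

Second, extend this forest as far as possible by edges of $R-F$ that lie inside no tooth. Now every edge of $R-F$ has both ends in one component, so there are at most $|R\cap F|+1$ components.

Third, join every component that does not contain $T_1$ to $T_1$, by an edge with both ends in $H$ or both ends outside $H$.

The resulting tree fits the comb and has at most $d_1$ new edges, so it is on the list. Each new edge is an exit of at most two halves, so the total excess of the open halves is at most $d_2+2d_1\le20$. The number of exits of an exceptional half is at most twice its excess. □

## 3 FINDING COMBS: BACKBONES AND FRAMES

This section shows how a partial description of a comb can be completed by minimum cuts. We begin with the observation behind Carr's algorithm [3], that the teeth need not be kept disjoint.

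**LEMMA 3.1** *Let each of the edges $f_1,\dots,f_t$ have precisely one end in a set $H'$. Let $T'_1,\dots,T'_t$ be sets such that $T'_i$ contains $f_i$ and is disjoint from every other $f_j$. Then one can find in polynomial time a comb with $t$ teeth and value at most $\delta(H')+\sum\delta(T'_i)$.*

PROOF. For each pair $i<j$ in turn, replace $T'_i,T'_j$ with $T'_i-T'_j,\;T'_j-T'_i$. The hypotheses persist, and by (2.3) the sum does not increase. In the end the sets are pairwise disjoint. □

PROOF OF THEOREM 1.2. Call a sequence of $t$ pairwise disjoint oriented edges $f_i$ a *backbone*. For a given backbone, one minimum cut finds a best $H'$ that contains the tails and avoids the heads, and $t$ more find the best sets $T'_i$ for Lemma 3.1. For each tree $R$ of Lemma 2.1, try all the $O(n^t)$ backbones made of edges of $R$ and edges at $r$.

Consider a most violated comb. Since $\sum\delta(T_i)/2<1$, one of the trees is connected on every tooth that avoids $r$, and so it has an edge between the two halves of each such tooth. The halves of a tooth that contains $r$ are joined by an edge at $r$. Thus one of our backbones has $f_i$ going from $A_i$ to $B_i$ for all $i$, and it yields a comb of no greater value. □

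Now we let the edges of the backbone slide. Suppose that $R$ fits a comb. A *frame* for this comb is a sequence $P_1,\dots,P_t$ of paths in $R$, where $P_i$ contains $e_i$ and no other $e_j$ and is oriented from $H$ to $V-H$. In addition, each $i$ carries one of three labels, and the corresponding condition must hold:

- $(0)$ $T_i$ meets no $P_j$ with $j\ne i$.
- $(+)$ $A_i$ contains the first city of $P_i$, and $B_i$ meets no $P_j$ with $j\ne i$.
- $(-)$ $B_i$ contains the last city of $P_i$, and $A_i$ meets no $P_j$ with $j\ne i$.

**THEOREM 3.1** *There is a polynomial-time algorithm that, given $x$ and $t$ labeled oriented paths, returns either a comb with $t$ teeth or a failure message. If the input is a frame for some comb, then the algorithm returns a comb of no greater value.*

PROOF. Introduce zero-one variables $h(v)$, $v\in V$, that describe a set $H'$. Require that along each $P_i$ they begin with 1, end with 0, and never increase. Then precisely one edge $f_i$ of $P_i$ leaves $H'$. We describe a set $T'_i$ according to the label of $i$.

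*Label $(0)$.* For each edge $f$ of $P_i$, compute the minimum $c_i(f)$ of $x(S,V-S)$ over the sets $S$ that contain $f$ and avoid all the other paths. Set $c_i(f)=\infty$ if there is no such set. Let $T'_i$ be a minimizer for $f_i$. Its cut has weight

$$\sum c_i(uv)\,h(u)\,(1-h(v)), \tag{3.1}$$

with the sum taken over the oriented edges $uv$ of $P_i$.

*Label $(+)$.* Describe $T'_i$ by zero-one variables $\tau_i(v)$, $v\in V$, subject to two kinds of constraints:

- $\tau_i=1$ at the first city of $P_i$, and $h(u)\le\tau_i(v)$ for every oriented edge $uv$ of $P_i$;
- for each $j\ne i$, $\tau_i=0$ at the last city of $P_j$, and $\tau_i(u)\le h(v)$ for every oriented edge $uv$ of $P_j$.

The first kind puts both ends of $f_i$ in $T'_i$. The second kind keeps both ends of $f_j$ out.

*Label $(-)$.* Use the constraints for $(+)$ with all paths reversed and with $1-h$ in place of $h$, and then take $1-\tau_i(v)$ as the variables. Complementing both sides of an inequality reverses it, so each constraint again either fixes a variable or bounds one variable by another.

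We minimize $x(H',V-H')+\sum x(T'_i,V-T'_i)$. This is a minimum-cut problem in a network with a source, a sink, and one node for each variable, where value 1 means the source side. The constraints are arcs of infinite capacity. Each term of (3.1) is an arc. Each remaining cut function is represented by a copy of the graph of $x$; note that a set and its complement have the same cut. If the minimum is finite, apply Lemma 3.1. Otherwise report failure.

Now suppose that the input is a frame for a comb. Take $H'=H$, so that $f_i=e_i$. If $i$ has label $(0)$, then $c_i(e_i)\le x(T_i,V-T_i)$. If $i$ has label $(+)$, then the subtree $T_i$ contains $P_i$ from its first city through $e_i$. Every city of $T_i$ on another path $P_j$ lies in $H$ and is not an end of $e_j$, so its successor on $P_j$ lies in $H$ as well. Hence $T'_i=T_i$ satisfies the constraints. Label $(-)$ is symmetric. It follows that the comb returned has no greater value than the given one. □

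## 4 PIECES, LANDMARKS, AND SEEDS

Throughout this section and the next, we fix a violated comb with $t\ge5$ teeth and a tree $R$ that fits it. Our aim is to say roughly where all of $e_1,\dots,e_t$ are while naming only about half of them.

The $t+1$ components of $R-\{e_1,\dots,e_t\}$ will be called *pieces*. Each piece has a *color*, according as it lies in $H$ or in $V-H$. Shrinking the pieces turns $R$ into a tree $Q$ whose edges correspond to the teeth. We say that tooth $i$ is *at* the two pieces joined by $e_i$. These two pieces have different colors and contain the two halves of $T_i$.

A piece is *outer* if it is a leaf of $Q$, and *inner* otherwise. A tooth is *inner* if both of its pieces are inner.

Choose a city whose removal splits $R$ into components of at most half its size, and continue recursively in each component. The *ancestors* of a city $v$ are the cities chosen in the successive components that contain $v$. There are at most $1+\log_2n$ of them. A subtree $X$ stays within one component until one of its cities is chosen. We call that city the *landmark* of $X$ and denote it by $\rho(X)$. It is an ancestor of every city of $X$.

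If $X$ and $Y$ are adjacent pieces, then $\rho(X\cup Y)$ is $\rho(X)$ or $\rho(Y)$. In the latter case we say that $X$ is *below* $Y$. Then $\rho(Y)$ is a proper ancestor of $\rho(X)$.

A tooth $i$ is *critical* if

- there are precisely two teeth at each of its pieces,
- the landmarks of both its pieces lie in $T_i$, and
- each of its halves has precisely one exit.

The two other teeth at its pieces are its *neighbors*. A neighbor of a critical tooth is never critical, since the landmark of their common piece cannot lie in both teeth.

An object that depends on the comb is *cheap, given* certain data, if it can be computed in polynomial time from $x$, $R$, $t$, these data, and an advice string of $t^{O(1)}\log\log n$ bits. Eventually we shall try all advice strings. The advice has room for $Q$, the colors, the list of critical teeth, and any $t^{O(1)}$ choices among $t^{O(1)}$ alternatives. We shall use such information without comment. A chain of $t^{O(1)}$ cheap steps is cheap.

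**THEOREM 4.1** *There is a set $J$ of at most $t/2+3$ teeth such that*

*(i) every critical tooth has a neighbor in $J$, and*

*(ii) the landmarks of all pieces are cheap, given the edges $e_j$ with $j\in J$.* □

We call the members of $J$ *seeds*. The proof uses three ways of finding new landmarks, given in Lemmas 4.1, 4.4, and 4.5.

**LEMMA 4.1** *The landmark of a piece $Y$ is cheap, given any city of $Y$ or the landmark of an adjacent piece below $Y$.*

PROOF. In either case it is an ancestor of the given city. □

Lemma 4.1 alone would not do, since $Q$ may be a star with all its outer pieces below the center. This is where the subtour inequalities help. Write $\eta=1/(3t)$, and call distinct pieces $X,Y$ *linked* if they have the same color and $x(X,Y)\ge\eta$.

**LEMMA 4.2** *All but at most two of the outer pieces are linked to some piece.*

PROOF. Let $L$ be an outer piece, let $j$ be the tooth at $L$, and let $F_L$ consist of the edges of $F$ with an end in $L$. By (2.4), the edges from $L$ to the opposite color weigh at most $1+w_j+x(F_L)$. If $L$ is linked to no piece, then the other edges leaving $L$ weigh less than $1/3$. Since $x(L,V-L)\ge2$, we get $w_j+x(F_L)>2/3$. By (2.5), the sum of $w_j+x(F_L)$ over all outer pieces is less than 2. □

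**LEMMA 4.3** *Given nonnegative weights $\mu$ on the cities and $\alpha>0$, one can find in polynomial time a set $U$ of at most $\mu(V)/\alpha$ cities such that every piece $X$ has $|U\cap X|\le\mu(X)/\alpha+t+1$, and every piece $X$ with $\mu(X)\ge(t+1)\alpha$ meets $U$.*

PROOF. List the cities in a preorder of $R$, and lay them end to end from the origin as half-open intervals $(a,b]$ of lengths $\mu(v)$. Let $U$ consist of the cities whose intervals contain a multiple of $\alpha$. Both claims follow because a piece occupies at most $t+1$ stretches of the preorder. □

The *skeleton* of a set $S$ of cities is the smallest subtree of $R$ that contains $S$. Its *nodes* are the cities of $S$ and the cities of degree at least three in the skeleton. The nodes cut the skeleton into paths, which we call *segments*.

**LEMMA 4.4** *Let $L$ be an outer piece with tooth $j$, let $Y$ be a piece linked to $L$, and let $X$ be a piece adjacent to $Y$. Then $\rho(Y)$ is cheap, given $e_j$ and $\rho(X)$.*

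PROOF. The edge $e_j$ and one bit determine $L$. Set $\mu(v)=x(\{v\},L)$ outside $L$ and $\mu(v)=0$ in $L$, and apply Lemma 4.3 with $\alpha=\eta/(t+1)$. Then $U$ meets $Y$. Since $X$ and $L$ have different colors, (2.6) gives $\mu(X)<t+1$, and so $|U\cap X|=O(t^3)$.

In the skeleton of $U\cup\{\rho(X)\}$, the edges with an end in $X$ form a tree with at most $|U\cap X|+1+t$ leaves. Hence $X$ contains $O(t^3)$ nodes, each of degree $O(t^3)$. The path from $\rho(X)$ to a city of $U\cap Y$ stays in $X\cup Y$, so its first node outside $X$ lies in $Y$. The turns leading to this node can be specified by $O(t^3\log t)$ bits. Now use Lemma 4.1. □

For the next lemma we need a map of what is known. Let $\mathcal X$ be a set of pieces that includes all the inner ones, and consider the skeleton of their landmarks. It lies in the union of the pieces of $\mathcal X$. Let $p(v)$ be the city of this skeleton nearest to $v$ in $R$. For $X\in\mathcal X$, the set

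$$X^+=\{v:p(v)\in X\}$$

consists of $X$ and the adjacent pieces that are not in $\mathcal X$.

Suppose that both pieces $X,Y$ of tooth $j$ are in $\mathcal X$. The path from $\rho(X)$ to $\rho(Y)$ lies in $X\cup Y$ and is a union of segments. So $e_j$ lies on a segment $P_j$ that runs from $X$ to $Y$ and contains no other $e_i$. Define

$$K_j=\{v:p(v)\text{ is an interior city of }P_j\},\qquad Z_X=X^+-\bigcup_jK_j.$$

The paths $P_j$ and the sets $K_j$ and $Z_X$ are cheap, given the landmarks of $\mathcal X$. Indeed, the advice need only say which segment is which $P_j$. Then $Z_X$ consists of the cities that project to the component of $\rho(X)$ when the edges and interior cities of all the $P_j$ are removed from the skeleton.

The set $X^+$ is covered by $Z_X$ and the sets $K_j$ with $j$ at $X$. We call these sets, of which there are at most $t+1$, the *zones* of $X$. Although we do not know $X^+$,

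$$\text{each zone of }X\text{ can be sorted so that its cities in }X^+\text{ come first.} \tag{4.1}$$

For $Z_X$ any order will do. For $K_j$, sort by the distance of $p(v)$ from the end of $P_j$ that lies in $X$.

**LEMMA 4.5** *Let $\mathcal X$ include all inner pieces. Let $L_0\notin\mathcal X$ be an outer piece, adjacent to $X_0$ and linked to an inner piece $Y$. Assume that $X_0$ and $Y$ are not the two pieces of a critical tooth. Then there is an outer piece $L\notin\mathcal X$ adjacent to $X_0$ such that $\rho(L)$ is cheap, given the landmarks of $\mathcal X$ and at most one edge $e_l$. If this edge is needed, then $l$ is a noncritical tooth at $X_0$ with both its pieces in $\mathcal X$.*

PROOF. Let $\Lambda$ be the union of the pieces outside $\mathcal X$ that are adjacent to $X_0$. We first find a set $D$, cheap given the data, such that

$$L_0\subseteq D,\qquad D\cap Y^+=\emptyset,\qquad x(Y,D-\Lambda)<t+5. \tag{4.2}$$

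The pieces $X_0$ and $Y$ have different colors, so $x(Y,X_0)<t+1$. All cities of $L_0$ have the same projection, so $L_0$ lies in one zone of $X_0$.

*Case 1: $L_0\subseteq Z_{X_0}$.* Take $D=Z_{X_0}$. Then $D\subseteq X_0\cup\Lambda$, and (4.2) follows.

*Case 2: $L_0\subseteq K_l$ and $l$ is not critical.* Use $e_l$, and let $D$ be the part of $K_l$ on the same side of $e_l$ as $X_0$. Again $D\subseteq X_0\cup\Lambda$.

*Case 3: $L_0\subseteq K_l$ and $l$ is critical.* Take $D=K_l$. Let $X_1$ be the other piece of $l$; by assumption, $X_1\ne Y$. The only pieces adjacent to $X_0$ are $L_0$ and $X_1$. Since $t\ge5$, the second tooth $j$ at $X_1$ is inner, and so $e_j$ is in the skeleton.

The path from $\rho(X_1)$ to $e_j$ must use the unique exit $f$ of the half $T_l\cap X_1$, so $f$ is in the skeleton too. Every city of $X_1-T_l$ lies beyond $f$, and hence so does its projection. On the other hand, $P_l\subseteq T_l$, because the subtree $T_l$ contains both landmarks. Therefore $K_l\cap X_1\subseteq T_l$, and $D-\Lambda\subseteq X_0\cup T_l$. As $Y$ is disjoint from $T_l$, (4.2) follows from (2.6).

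With $D$ at hand, we claim the following.

> If $\mathcal Y\supseteq\mathcal X$ and $\mathcal Y$ includes none of the pieces in $\Lambda$, then the landmark of some piece outside $\mathcal Y$ is cheap, given $D$ and the landmarks of $\mathcal Y$.

The lemma follows from this claim. Start with $\mathcal Y=\mathcal X$, and keep adding the piece just found until it is one of the pieces in $\Lambda$. This takes at most $t$ rounds.

To prove the claim, take $Y^+$ and the zones of $Y$ with respect to $\mathcal Y$. The set $Y^+$ can only have shrunk, so it is still disjoint from $D$. Some zone $M$ of $Y$ has

$$x(M\cap Y,L_0)\ge\eta/(t+1).$$

Sort $M$ as in (4.1), and list the edges between $M-D$ and $D$ in the order of their ends in $M-D$. The set $E_0$ of edges between $M\cap Y^+$ and $D$ is then an initial part of the list. Let $z$ be the vector that keeps the first $t+6$ units of $x$-weight on the list, taking the last edge fractionally if necessary, or keeps all the weight if there is less.

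If $x(E_0)<t+6$, then $z$ agrees with $x$ on $E_0$. So the edges at $L_0$ have $z$-weight at least $\eta/(t+1)$.

If $x(E_0)\ge t+6$, then $z$ puts weight $t+6$ on $E_0$. An edge of $E_0$ with no end in a piece outside $\mathcal Y$ joins $Y$ to $D-\Lambda$. By (4.2), more than one unit of $z$ lies on edges that do have such an end. So the edges at some piece outside $\mathcal Y$ have $z$-weight at least $1/t$.

Let $\mu(v)$ be the $z$-weight of the edges at $v$. In both cases, some piece outside $\mathcal Y$ has $\mu$-weight at least $\eta/(t+1)$, while $\mu(V)\le2(t+6)$. Lemma 4.3 with $\alpha=\eta/(t+1)^2$ yields $O(t^4)$ cities, one of which lies in this piece. The advice names that city, and Lemma 4.1 does the rest. □

PROOF OF THEOREM 4.1. We choose the seeds in three batches.

The batch $J_0$ consists of one arbitrary tooth and the teeth at the outer pieces that are linked to no piece. By Lemma 4.2, $|J_0|\le3$.

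The batch $J_1$ has one neighbor $j(i)$ for each critical tooth $i$. If some neighbor joins one piece of $i$ to an outer piece linked to the other piece of $i$, let $j(i)$ be this neighbor. Since $t\ge5$, at most one neighbor can be of this kind. Otherwise let $j(i)$ be the neighbor at the lower of the two pieces of $i$. By Lemmas 4.1 and 4.4,

$$\text{the landmarks of both pieces of }i\text{ are cheap, given }e_{j(i)}. \tag{4.3}$$

To prepare the third batch, let $\mathcal X_0$ consist of the inner pieces, the outer pieces whose teeth are in $J_0\cup J_1$, and the outer pieces that are linked to other outer pieces. Call the remaining pieces *late*. By the choice of $J_0$, each late piece is linked to an inner piece. By the choice of $J_1$, it satisfies the assumption of Lemma 4.5.

Starting from $\mathcal X_0$, we can therefore apply Lemma 4.5 repeatedly and arrange the late pieces in a sequence. The landmark of each late piece $L$ is cheap, given the landmarks of $\mathcal X_0$, those of the earlier late pieces, and possibly the edge $e_l$ of one tooth $l$. We call $l$ the *prerequisite* of $L$.

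Call an inner piece a *pit* if it has an adjacent inner piece and is below all adjacent inner pieces. No two pits are adjacent. Form a directed graph $\Gamma$ on the teeth, with three kinds of arcs.

(a) Take a maximal forest in the graph of links between outer pieces, and direct each of its components towards a root. Transfer these arcs to the corresponding teeth.

(b) For each late piece with a prerequisite, put an arc from its tooth to the prerequisite. These two teeth are at a common inner piece.

(c) Consider each pit $X$ such that no tooth at $X$ is critical and no two teeth at $X$ are joined by an arc of kind (b). Put one arc from an inner tooth at $X$ to another tooth at $X$.

No arc has a critical end.

We claim that $\Gamma$, with directions ignored, is a forest. The tails of arcs of different kinds are different, and every tooth is at no more than one pit. So at most one arc leaves each tooth, and any cycle would have to be directed. An arc of kind (a) can be followed only by arcs of kind (a), and these form no cycle. The head of the arc of kind (c) at a pit $X$ is not the tail of an arc of kind (b), since that arc would join two teeth at $X$. Nor is it the tail of an arc of kind (c), since it is at no other pit. So a cycle could only have arcs of kind (b). But an arc of kind (b) between the teeth of two late pieces points to the earlier one. This proves the claim.

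Let $I$ be the set of critical teeth. Two-color the forest that $\Gamma$ induces on the teeth outside $I\cup J_1$, and let $J_2$ be the smaller color class. Then every arc of $\Gamma$ has an end in $J_1\cup J_2$. The sets $I$ and $J_1$ are disjoint and $|J_1|\le|I|$, so

$$|J_1|+|J_2|\le\tfrac12|I\cup J_1|+\tfrac12\bigl(t-|I\cup J_1|\bigr)=t/2.$$

Thus $J=J_0\cup J_1\cup J_2$ has the required size and satisfies (i).

To verify (ii), we find the landmarks in order. By Lemma 4.1, the landmarks of both pieces of each seed are cheap. Every pit either has a critical tooth, in which case (4.3) applies, or has two teeth joined by an arc, in which case one of them is a seed. So the landmarks of all pits are cheap. Unless $Q$ is a star, every inner piece is reached from a pit by upward steps, and Lemma 4.1 gives its landmark. If $Q$ is a star, then its center is a piece of every seed.

Next, take an outer piece in $\mathcal X_0$ whose tooth is not a seed. This tooth is an end of an arc of kind (a), whose other end must be a seed, and so Lemma 4.4 applies.

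Finally, go through the late pieces in sequence. Each has a tooth that is a seed, or a prerequisite that is a seed, or no prerequisite at all. In each case its landmark is cheap. □

## 5 FINDING COMBS: FROM SEEDS TO A FRAME

Once all the landmarks are known, so are paths $P_1,\dots,P_t$ that contain $e_1,\dots,e_t$. They may fail to form a frame, because a tooth may reach other paths with both of its halves. In this section we trim them.

**THEOREM 5.1** *A frame for the comb is cheap, given the edges $e_j$ of the seeds and the exits of the exceptional halves.*

PROOF. By Theorem 4.1, we may take $\mathcal X$ to be the set of all pieces and obtain the segments $P_j$ and the sets $K_j$ of Section 4. The only edges of $R$ that leave $K_j$ go to the ends of $P_j$, and $K_j$ meets no other segment.

Call a half of $T_i$ *clean* if it meets no $P_j$ with $j\ne i$. A half of $T_i$ that contains no end of $P_i$ lies in $K_i$. Hence

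$$\text{a half of }T_i\text{ that is not clean contains an end of }P_i. \tag{5.1}$$

Suppose that a half $A$ of $T_i$ meets $P_j$, where $j\ne i$. Then $T_i\cap P_j$ is a subpath that avoids both ends of $e_j$. It is therefore of one color and equals $A\cap P_j$. By (5.1), $A$ contains a city outside $K_j$, so this subpath includes an end of $P_j$. Deleting it leaves a path that still contains $e_j$, and the edge at which we cut is an exit of $A$.

We shall shorten the paths so that every tooth gets a clean half. All the cases below refer to the original segments. Consider a tooth $i$ with neither half clean.

*Case 1: Some half $A$ of $T_i$ is exceptional.* We know its exits, so we can delete $A\cap P_j$ from each $P_j$ with $j\ne i$ that meets $A$.

*Case 2: Some half $A$ of $T_i$ is closed.* By (5.1), one end $s$ of $P_i$ lies in $A$ and the other end $s'$ lies in the other half. Also, $r\notin T_i$. Let the advice supply $\gamma=\lceil t\delta(A)\rceil/t$, which has at most $2t+1$ possible values by (2.5). Define

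$$A^*=\bigcup\{A':s\in A',\ s'\notin A',\ r\notin A',\ \delta(A')\le\gamma\}.$$

Membership of each city in $A^*$ is decided by one minimum cut. The set $A$ is one of the sets $A'$. Since $A$ is closed, none of them satisfies (2.7), and so all of them lie in $T_i$. Thus $A\subseteq A^*\subseteq T_i$. For each $P_j$ with $j\ne i$ that meets $A$, we have $A\cap P_j=A^*\cap P_j$, and we delete this subpath.

*Case 3: Both halves are open and neither is exceptional.* Let $A$ be either half and let $X$ be its piece. Then $A$ has precisely one exit $f$. This exit lies on the only path $P_j$, $j\ne i$, that meets $A$, and $j$ is a tooth at $X$.

Every city of $X-A$ lies beyond $f$ and on the near side of $e_j$, so $X-A\subseteq K_j$. Now $K_j$ contains no landmark and no end of any $e_l$ with $l\ne j$, while $A$ contains no end of any $e_l$ with $l\ne i$. Hence $\rho(X)\in A$, and $i,j$ are the only teeth at $X$.

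This holds for both halves, so $i$ is critical. By Theorem 4.1(i), one of its neighbors $j$ is a seed. Replace $P_j$ with the single edge $e_j$. The half of $T_i$ on that side becomes clean.

Shortening paths never spoils a clean half, so in the end every tooth has one. If both halves of $T_i$ are clean, give $i$ the label $(0)$. If only $B_i$ is clean, then (5.1) shows that the subtree $A_i$ contains all the cities of the original $P_i$ that lie in $H$. In particular it contains the first city of the shortened path, and we give $i$ the label $(+)$. If only $A_i$ is clean, give $i$ the label $(-)$. The advice can record the cases, the paths to be shortened, and the labels. □

PROOF OF THEOREM 1.1. First test the subtour inequalities. If they hold and $t=3$, use Theorem 1.2. If $t>n/2$, there are no combs. Otherwise go through

- all the trees $R$ of Theorem 2.1,
- all sequences of at most $t/2+43$ edges of $R$, and
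- all advice strings of the length required by Theorem 5.1.

For each choice, run the procedure of Theorem 5.1, abandoning it if it exceeds its time bound or fails to produce $t$ labeled paths. Pass the paths to the algorithm of Theorem 3.1. In the end, return a comb of smallest value among those found, provided that it is violated. If there is no such comb, report that none is violated.

Everything returned is a violated comb with $t$ teeth. Conversely, suppose that such a comb exists and consider a most violated one. By Theorems 2.1, 4.1, and 5.1, one of our choices yields a frame for it. Theorem 3.1 then delivers a comb of no greater value.

There are $n^{O(1)}$ trees and $n^{t/2+O(1)}$ sequences of edges. There are $(\log n)^q$ advice strings with $q=t^{O(1)}$, and $(\log n)^q\le q^{O(q)}n$. Each choice takes time $\ell^{O(1)}$. □

## 6 COMBS THAT FIND CLIQUES

In this last section we make each vertex of a clique cost two teeth. The device of charging for a vertex in proportion to its degree is familiar from the hardness of minimum $k$-cut [7].

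Let the instance have vertices $1,\dots,N$ and weights $\omega(uv)$. Write $d(v)$ for the total weight of the edges at $v$, write $\omega(K)$ for the weight spanned by a set $K$ of vertices, and let $\Omega$ be the weight of all the edges. Trivial instances aside, we have $k\le N$ and $1\le W\le\Omega$.

Most of our cities lie in pairwise disjoint *cores*. The cores $C_1,\dots,C_N$ and $C_s$ have 250 cities each, and the core $C_z$ has $100N+200$.

A *bridge* between two cores consists of two new cities joined by an edge of weight one. The first of them has one more unit of weight spread evenly over the first core, and the second has one more unit spread evenly over the second core. Build two bridges between each of $C_1,\dots,C_N$ and $C_z$, and three bridges between $C_s$ and $C_z$.

Next, spread the following weights evenly over the edges between cores:

$$x(C_u,C_v)=\frac{\omega(uv)}{2\Omega},\qquad x(C_s,C_v)=\frac{d(v)}{2\Omega},\qquad x(C_s,C_z)=\frac{2W-1}{2\Omega}.$$

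So far, each city in a core has weight at most $1/50$ on its edges. Bring this up to two by giving a common weight to all the edges inside its core. All other edges have weight zero. The resulting $x$ satisfies (1.1) and has $O(N)$ cities.

Suppose that $C_s$ and the cores $C_v$ with $v\in K$ are placed on one side of a cut, and all the other cores on the other side. Then the edges between cores that cross the cut weigh

$$1+\frac{2W-1-2\omega(K)}{2\Omega}, \tag{6.1}$$

which is less than one if and only if $\omega(K)\ge W$.

When the cores are shrunk, each bridge becomes a path of three edges of weight one. We call these the *unit edges*. They form a 2-edge-connected graph on the shrunk set of cities.

**LEMMA 6.1** *The vector $x$ satisfies all subtour inequalities. If $V$ is partitioned into three nonempty parts so that the edges between the parts weigh less than four, then either no core is split or some part is a single city of a core.*

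PROOF. Consider a partition into two or three nonempty parts, with crossing weight less than four. For each core, choose a part that holds the largest number of its cities, and call its other cities *strays*.

A core of size $M$ with $j$ strays has $j\le2M/3$ and contributes at least $1.98\,j(M-j)/(M-1)$ to the crossing weight. So $j\le2$. Hence each stray has weight at least $1.96$ to the cities of its core that are not strays, and at most $0.04$ elsewhere. Moving all strays to the chosen parts therefore lowers the crossing weight by at least $1.92$ per stray. Afterwards no core is split, and if $q\ge2$ parts remain nonempty, then at least $q$ unit edges cross.

Suppose there are two parts and the crossing weight is less than two. Then there must be precisely one stray, and moving it must empty its part. But a single city has a cut of weight two, a contradiction.

Now suppose there are three parts. There are at most two strays. If there is one, moving it leaves at most two nonempty parts. If there are two, moving them leaves only one. Either way, some part was a single stray. □

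**LEMMA 6.2** *No half of a violated comb is a single city of a core.*

PROOF. Assume the contrary. Replacing $H$ with $V-H$ if necessary, we may assume that $A_1=\{u\}$ for a city $u$ of a core $C$. Write $a=x(\{u\},B_1)$. Every other city $u'$ of $C$ has the same weights as $u$ to all third cities. By (2.4), $w_1=\delta(T_1)+a-1$.

If some such $u'$ lies in $B_1$, then $F$ includes the edges from $u$ to $V-T_1-H$ and the edges from $u'$ to $H-T_1$. Hence $x(F)\ge2-a$, while $w_1\ge a-1$.

If some such $u'$ lies in $H-T_1$, then $F$ includes the edges from $u'$ to $B_1$, and so $x(F)\ge a$. By (2.1), $\delta(T_1)\ge2-2a$, and so $w_1\ge1-a$.

In the remaining case, $F$ includes all the edges from $u$ to the rest of $C$, and so $x(F)\ge1.98$.

Each case contradicts (2.5). □

PROOF OF THEOREM 1.3. Suppose that a set $K$ of $k$ vertices has $\omega(K)\ge W$. Let $H$ consist of $C_s$, the cores $C_v$ with $v\in K$, and the bridge cities attached to these cores. Take as teeth the $t=2k+3$ bridges that leave these cores. Every tooth has deficiency zero, and $x(H,V-H)<t+1$ by (6.1). So the comb is violated.

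Conversely, consider a violated comb with $t\le2k+3$ teeth. The partition into $A_i$, $B_i$, and $V-T_i$ has crossing weight $3+w_i<4$, and its third part has at least four cities. By Lemmas 6.1 and 6.2, it splits no core. Hence $H$ splits no core either, for otherwise $F$ would include edges of weight at least $1.98$ inside that core. So we may shrink the cores.

At most three unit edges cross the partition into $A_i$, $B_i$, and $V-T_i$, and at least two leave each part. So precisely one joins $A_i$ to $B_i$. By (2.5), $F$ contains no unit edge. Thus precisely $t$ unit edges leave $H$.

The two bridges at $C_v$ form a cycle. They contribute an even number to this count, and at least two if $H$ separates $C_v$ from $C_z$. Since $t$ is odd, $H$ must separate $C_s$ from $C_z$, and the bridges at $C_s$ contribute at least three. It follows that the set $K$ of vertices whose cores lie on the side of $C_s$ has $|K|\le k$.

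By (2.6), the edges leaving $H$ other than the $t$ unit edges weigh less than one. Now (6.1) gives $\omega(K)\ge W$, and any $k$ vertices that include $K$ span weight at least $W$. □

## References

[1] D. Applegate, R. Bixby, V. Chvátal, and W. Cook, "Finding cuts in the TSP (A preliminary report)", DIMACS Technical Report 95-05, 1995.

[2] A. Caprara, M. Fischetti, and A. N. Letchford, "On the separation of maximally violated mod-$k$ cuts", *Math. Programming* **87** (2000), 37–56.

[3] R. Carr, "Separating clique trees and bipartition inequalities having a fixed number of handles and teeth in polynomial time", *Math. Oper. Res.* **22** (1997), 257–265.

[4] J. Chen, X. Huang, I. A. Kanj, and G. Xia, "Strong computational lower bounds via parameterized complexity", *J. Comput. Syst. Sci.* **72** (2006), 1346–1367.

[5] V. Chvátal, "Edmonds polytopes and weakly hamiltonian graphs", *Math. Programming* **5** (1973), 29–40.

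[6] G. B. Dantzig, R. Fulkerson, and S. M. Johnson, "Solution of a large-scale traveling salesman problem", *Oper. Res.* **2** (1954), 393–410.

[7] R. G. Downey, V. Estivill-Castro, M. Fellows, E. Prieto, and F. A. Rosamond, "Cutting up is hard to do: the parameterized complexity of $k$-cut and related problems", *Electron. Notes Theor. Comput. Sci.* **78** (2003), 209–222.

[8] J. Edmonds, "Matroids and the greedy algorithm", *Math. Programming* **1** (1971), 127–136.

[9] Y. Finet and V. Drouin-Touchette, "Separating comb inequalities is NP-hard", arXiv:2610.09065, 2026.

[10] L. K. Fleischer, A. N. Letchford, and A. Lodi, "Polynomial-time separation of a superclass of simple comb inequalities", *Math. Oper. Res.* **31** (2006), 696–713.

[11] L. Fleischer and É. Tardos, "Separating maximally violated comb inequalities in planar graphs", *Math. Oper. Res.* **24** (1999), 130–148.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

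[13] M. Grötschel and M. W. Padberg, "On the symmetric travelling salesman problem I: Inequalities", *Math. Programming* **16** (1979), 265–280.

[14] A. Gupta, E. Lee, and J. Li, "Faster exact and approximate algorithms for $k$-cut", in: *Proc. 59th IEEE Symposium on Foundations of Computer Science*, 2018; arXiv:1807.08144.

[15] M. Held and R. M. Karp, "The traveling-salesman problem and minimum spanning trees", *Oper. Res.* **18** (1970), 1138–1162.

[16] D. R. Karger, "Minimum cuts in near-linear time", *J. ACM* **47** (2000), 46–76.

[17] A. N. Letchford, "Separating a superclass of comb inequalities in planar graphs", *Math. Oper. Res.* **25** (2000), 443–454.

[18] S. Oveis Gharan, A. Saberi, and M. Singh, "A randomized rounding approach to the traveling salesman problem", in: *Proc. 52nd IEEE Symposium on Foundations of Computer Science*, 2011, pp. 550–559.

[19] M. W. Padberg and M. R. Rao, "Odd minimum cut-sets and $b$-matchings", *Math. Oper. Res.* **7** (1982), 67–80.

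[20] M. Thorup, "Minimum $k$-way cuts via deterministic greedy tree packing", in: *Proc. 40th ACM Symposium on Theory of Computing*, 2008, pp. 159–166.
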